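# Anchoring Full Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Könemann and Pritchard conjectured that the bidirected cut relaxation for Steiner trees is as strong as the partition linear program (LP) in *preprocessed* graphs, which consist of separate clones of cheapest full components. We disprove the conjecture and measure how far it fails. (1) With components on at most $k$ terminals, the ratio of the two LP values can be $8/7-O(k^{-0.3})$, even for metric inputs. (2) With $k$ unrestricted, the supremum of this ratio over preprocessed graphs equals its supremum over all graphs whose Steiner nodes induce a forest. (3) The conjecture first fails at $k=6$, where the ratio is at most $16/15$. This last bound is tight if the input need not be metric; for metric inputs we reach $34/33$. Our main tool, *anchoring*, forces preprocessing to keep prescribed trees at a negligible cost.

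## 1 Introduction

In the Steiner tree problem we are given a connected graph $G$ with positive rational edge costs $c$ and a set $R$ of at least two *terminals*. The other vertices are *Steiner nodes*. We seek a cheapest connected subgraph containing $R$. A *full component* is a tree whose leaves are terminals and whose other vertices are Steiner nodes. The *bidirected cut relaxation* buys arcs fractionally, while the stronger *partition LP* buys whole full components fractionally.

To *preprocess* $G$, one chooses a down-closed family $\mathscr K$ of terminal sets, usually those of size at most $k$. One then replaces $G$ by a graph containing a separate clone of a cheapest full component for each $K\in\mathscr K$. Könemann and Pritchard observed that the two LPs agree on this graph if all edges of a clone must take the same value. They conjectured that this requirement can be dropped [9, Conjecture 5.3].

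It matters where the cheapest components are computed. If we first take the metric closure of $G$, as is customary, then each component has many more competitors, and a tree that fools the bidirected cut relaxation will usually be discarded. We write $G^{(k)}$ for the graph obtained from the metric closure using all sets of at most $k$ terminals.

Our main result, Theorem 3.5, shows how to prevent this discarding. Any instance whose Steiner nodes induce a forest can be modified so that it survives preprocessing intact, with an arbitrarily small loss in the ratio of the two LPs. We subdivide the trees finely, pin each Steiner node with a distant terminal, and share these terminals among many copies of the instance. This gives graphs $G^{(k)}$ on which the partition LP is asymptotically exact, while the bidirected cut relaxation loses a factor of at least $8/7-O(k^{-0.3})$ (Theorem 3.10). We also find the exact worst ratio, $16/15$, for $k=6$ and inputs that need not be metric (Theorem 4.7).

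After reviewing earlier work, we define the LPs in Section 2. Section 3 contains the counterexamples. In Section 4 we use the chains produced by partition uncrossing to prove upper bounds. Section 5 lists what remains open.

### 1.1 Comparisons of the Two Relaxations

Polzin and Vahdati Daneshmand [12] showed that the hypergraphic LPs, which all have the value of the partition LP [6, 9], are at least as strong as the bidirected cut relaxation. Equality holds in quasibipartite graphs [6]. Feldmann, Könemann, Olver and Sanità [7] extended this to graphs in which no Steiner node has three Steiner neighbours, which proves the conjecture for $k\le5$.

In general graphs the two values differ. Feldmann et al. obtained ratios tending to $8/7$ from a recursive construction like that of Byrka et al. [3], and Vicari [13] obtained ratios tending to $6/5$. Building on [4], Paschmanns and Traub [11] proved that the ratio never exceeds $12/7$.

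These separations do not settle the conjecture, because preprocessing can erase them. Könemann, Pritchard and Tan [10] noted this for Goemans' examples [1], and Section 4.2 explains why it happens for Vicari's. Skutella's example [10] keeps its integrality gap of $8/7$ after preprocessing, but it is quasibipartite and the two LPs agree on it. We know of no earlier separation in preprocessed graphs.

## 2 Cuts versus Partitions

Fix a root $r\in R$ and replace each edge by two opposite arcs of the same cost. The bidirected cut relaxation is

$$
\min\Big\{\sum_a c_ax_a \;:\; x\ge0,\quad x(\delta^{\rm in}(U))\ge1\ \text{ for all } U\subseteq V\setminus\{r\}\text{ meeting }R\Big\}. \tag{$\mathscr B$}
$$

Equivalently, the capacities $x$ admit a unit flow from $r$ to each terminal. The optimal value $\mathrm{bcr}(G)$ does not depend on $r$ [8].

For a partition $\pi$ of $R$ and a nonempty $K\subseteq R$, let $\mathtt{rc}^\pi_K$ be one less than the number of parts that meet $K$. We write $|\pi|$ for the number of parts and $\pi^0$ for the partition into singletons. Given a family $\mathscr K$ with costs $C_K$, the partition LP and its dual are

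$$
\min\Big\{\sum_{K\in\mathscr K} C_Kx_K \;:\; x\ge0,\quad \sum_{K\in\mathscr K} x_K\mathtt{rc}^\pi_K\ge|\pi|-1\ \text{ for all }\pi\Big\}, \tag{$\mathscr P$}
$$

$$
\max\Big\{\sum_\pi(|\pi|-1)y^\pi \;:\; y\ge0,\quad \sum_\pi y^\pi\mathtt{rc}^\pi_K\le C_K\ \text{ for all }K\in\mathscr K\Big\}. \tag{$\mathscr P^*$}
$$

Let $\mathrm{smt}_G(K)$ be the least cost of a connected subgraph containing $K$, and let $\mathrm{opt}(G)=\mathrm{smt}_G(R)$. We define $\mathrm{hyp}(G)$ as the value of $(\mathscr P)$ with all nonempty terminal sets and $C_K=\mathrm{smt}_G(K)$. Then $\mathrm{bcr}(G)\le\mathrm{hyp}(G)\le\mathrm{opt}(G)$ [6, 12].

**Fact 2.1.** *A vector $y\ge0$ is dual feasible for $G$ if and only if $\sum_\pi y^\pi\mathtt{rc}_J^\pi\le c(F)$ for every full component $F$, where $J$ is the leaf set of $F$.*

Indeed, a cheapest tree containing $K$ splits into full components. Moreover $\mathtt{rc}^\pi$ is monotone, and it is subadditive on intersecting sets.

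**Definition 2.2.** *Let $\mathscr K$ be a family of leaf sets of full components of $G$ that connects $R$. Suppose it is* down-closed*: it contains every subset of size at least two of each member. For each $K\in\mathscr K$ take a cheapest full component with leaf set $K$, give it its own Steiner nodes, and suppress those of degree two. The union $G'$ of these clones is a* preprocessed graph*. It is $k$*-preprocessed *if all members of $\mathscr K$ have size at most $k$.*

The conjecture is stated for the LP $(\mathscr P')$. This is $(\mathscr P)$ over $\mathscr K$, with the costs of the clones, and with equality required for $\pi^0$. These costs are nondecreasing, so the equality does not affect the value [9, Lemma 3.3 and Theorem 3.18]. Also, each full component of $G'$ lies in a clone. By down-closure its leaf set $J$ belongs to $\mathscr K$, and it costs at least $C_J$. Hence Fact 2.1 shows that $(\mathscr P')$ has value $\mathrm{hyp}(G')$, and the conjecture reads as follows.

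**Conjecture 2.3** ([9]). *Every preprocessed graph $G'$ has $\mathrm{bcr}(G')=\mathrm{hyp}(G')$.*

## 3 Anchoring Full Components

### 3.1 Stable Instances

We first identify instances that preprocessing cannot damage. A *forest instance* is one whose Steiner nodes induce a forest. Its *pieces* are the edges between terminals, and the trees of that forest together with their incident edges. Every preprocessed graph is a forest instance whose pieces are the clones.

**Definition 3.1.** *A forest instance is* stable *if all Steiner nodes have degree at least three, every piece is a full component, and every piece is the unique cheapest connected subgraph containing its leaves.*

**Lemma 3.2.** *If $G$ is stable and its pieces have at most $k$ leaves, then*

$$\mathrm{bcr}(G^{(k)})\le\mathrm{bcr}(G),\qquad \mathrm{hyp}(G^{(k)})=\mathrm{hyp}(G),\qquad \mathrm{opt}(G^{(k)})=\mathrm{opt}(G).$$

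*Proof.* Let $T$ be a piece, and let $F$ be a cheapest full component of the metric closure with the same leaves. Then $F$ costs at most $c(T)$. Expand its edges into shortest paths of $G$. By stability, these paths partition the edges of $T$.

Suppose a Steiner node $v$ of $T$ is not a vertex of $F$. The paths then pair up the edges at $v$, so $F$ joins each component of $T-v$ to exactly one other. There are at least three such components and each contains a terminal, so $F$ is disconnected, a contradiction. Thus $F$ and $T$ have the same vertices. They therefore have equally many edges, and $F=T$.

Distinct pieces have distinct leaf sets, so $G^{(k)}$ contains a copy of $G$. This proves the inequality, and shows that no value $\mathrm{smt}(K)$ increases. None decreases either, since a connected subgraph of $G^{(k)}$ expands into one of $G$ at no greater cost. □

### 3.2 Warmup: Six Leaves

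**Example 3.3.** *For rational $0<d\le3$, the instance $G_d$ has terminals $a_i,b_i,m_i$ and Steiner nodes $u_i$ for $i\in\mathbf Z_3$, and one more Steiner node $v$. Its edges are*

- *$vu_i$, of cost $2$;*
- *$u_ia_i$ and $u_ib_{i+1}$, of cost $4$;*
- *the* links *$m_ia_i$ and $m_ib_i$, of cost $d$.*

Let $R_i=\{a_i,m_i,b_i\}$. Contracting each $R_i$ gives the familiar three-terminal instance with integrality gap $16/15$ (see [1, 13]). The edges other than links form one piece $T$, with six leaves and cost $30$. We call a tree of this shape a *snowflake*.

**Theorem 3.4.** *We have $\mathrm{hyp}(G_d)=\mathrm{opt}(G_d)=16+6d$ and $\mathrm{bcr}(G_d)\le15+6d$. Moreover $G_3$ is stable. Hence for every $k\ge6$,*

$$\mathrm{bcr}(G_3^{(k)})\le33<34=\mathrm{hyp}(G_3^{(k)}).$$

*Proof.* The links and two paths $a_iu_ib_{i+1}$ form a Steiner tree of cost $16+6d$. For a dual solution of this value, put weight $d$ on $\pi^0$ and $8-d$ on $\{R_0,R_1,R_2\}$. We check Fact 2.1. A link has load $d$. A subtree of $T$ with two terminals has load at most $8$ and cost at least $8$. A subtree with $j\ge3$ terminals has cost at least $4j+4$, and load at most

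$$d(j-1)+2(8-d)=16+d(j-3)\le4j+4.$$

For $(\mathscr B)$, take $r=m_0$. Put capacity $1$ on the two arcs leaving $m_0$, and $1/2$ on both directions of the other four links. Put capacity $1/2$ on each of the nine arcs that occur in the paths

$$a_0u_0b_1,\qquad b_0u_2vu_1a_1,\qquad b_0u_2a_2,\qquad a_0u_0vu_1b_2.$$

The first two paths are arc-disjoint and bring half a unit to each of $a_1,b_1$. The links then collect a full unit at any one terminal of $R_1$. The last two paths do the same for $R_2$. The total cost is $15+6d$.

Now let $d=3$. Each link is the unique shortest path between its ends. Let $S$ be a cheapest tree containing the leaves of $T$, and suppose it uses $q\ge1$ of the vertices $m_i$. Each has degree two in $S$, so deleting them splits the six leaves among $q+1$ subtrees of $T$. A subtree containing $1,2,3,4,5$ of these leaves costs at least $0,8,16,20,26$ respectively. For $q=1,2,3$ this gives $c(S)\ge26+6$, $20+12$, $16+18$ respectively. All three exceed $30$, so $q=0$ and $S=T$. Thus $G_3$ is stable, and Lemma 3.2 finishes the proof. □

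This refutes Conjecture 2.3. However, the links had to be long to make $T$ cheapest, and their cost dilutes the ratio. Anchoring lets us use arbitrarily short links.

### 3.3 Arbitrary Forests

**Theorem 3.5** (Anchoring). *Let $H$ be a forest instance with $m$ edges and let $\varepsilon>0$ be rational. There are a stable instance $G$ and a positive integer $M$ such that*

$$\mathrm{hyp}(G)\ge M\,\mathrm{hyp}(H),\qquad \mathrm{bcr}(G)\le M(\mathrm{bcr}(H)+\varepsilon),\qquad \mathrm{opt}(G)\le M(\mathrm{opt}(H)+\varepsilon).$$

*Each piece of $G$ has at most $3m+8m\,c(H)/\varepsilon$ leaves.*

*Proof.* Deleting a Steiner node of degree one changes none of the three values, so assume there is no such node. Put $\eta=\varepsilon/(8m)$ and fix a terminal $r$ of $H$. We build $G$ in three steps.

1. *Detach.* For each terminal $t$ and each edge $e$ at $t$, create a new terminal $t_e$. Move that end of $e$ to $t_e$, and add a *link* $tt_e$ of cost $\eta$. The old pieces become vertex-disjoint full components, which we call *blocks*.
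2. *Subdivide.* Using new Steiner nodes, divide each block edge $e$ into $\lceil c_e/\eta\rceil$ edges of equal cost. Call the resulting instance $H_1$, and put $L=c(H_1)+1$.
3. *Anchor.* Take $M$ copies of $H_1$ and identify their copies of $r$. For each Steiner node $v$ of $H_1$, create one new terminal, its *anchor*. Join it to all $M$ copies of $v$ by edges of cost $L$.

The graph $H_1$ has at most $2m$ links and $n\le m+c(H)/\eta$ Steiner nodes. The pieces of $G$ are the links, and the copies of blocks together with their anchor edges. These are full components with at most $2m+n$ leaves, and all their Steiner nodes have degree at least three.

**Claim 3.6.** *The instance $G$ is stable.*

*Proof.* Every edge at an old terminal is a link, so each link is the unique shortest path between its ends.

Let $T$ be a block with $s$ Steiner nodes, and let $T^+$ be the corresponding piece in copy $i$. Let $S$ be any cheapest connected subgraph containing the leaves of $T^+$. Then

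$$c(S)\le sL+c(T)<(s+1)L.$$

So $S$ has exactly one edge at each of the $s$ anchors of $T^+$, and no other anchor edge. Deleting these anchors leaves a connected graph $S_0$ with $c(S_0)\le c(T)$. It contains the leaves of $T$ in copy $i$, and some copy of each Steiner node of $T$. Its projection $S_1$ to $H_1$ is therefore connected, contains every vertex of $T$, and costs at most $c(T)$.

Suppose $S_1$ omits $q\ge1$ edges of $T$. Removing them cuts $T$ into $q+1$ parts, and some edge of $S_1$ must leave each part. Such an edge is a link, and no link has both ends in $T$. Hence

$$c(S_1)\ge c(T)-q\eta+(q+1)\eta>c(T),$$

a contradiction. So $S_1$ contains $T$, and its cost forces $S_1=T$. In particular $S_0$ avoids $r$, so it lies entirely in copy $i$. It follows that $S=T^+$. □

For $1\le i\le M$, define a map $\varphi_i$ from the terminals of $G$ onto those of $H$. It sends the $i$th copies of $t$ and $t_e$ to $t$, and all other terminals to $r$.

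**Claim 3.7.** *Every nonempty terminal set $K$ of $G$ has $\mathrm{smt}_G(K)\ge\sum_i\mathrm{smt}_H(\varphi_i(K))$.*

*Proof.* Let $S$ be a connected subgraph containing $K$. Partition its edges into sets $S^i$, where $S^i$ holds the edges in copy $i$ and the anchor edges ending there. Fix $i$ and identify all vertices outside copy $i$ with $r$. After deleting loops, $S$ becomes a connected graph with edge set $S^i$. Replace each anchor edge by a path to $r$ inside the copy, which costs less than $L$, and then contract all links. The result is a connected subgraph of a subdivision of $H$ that contains $\varphi_i(K)$ and costs at most $c(S^i)$. Now sum over $i$. □

Let $y$ be an optimal dual solution for $H$. For every $i$ and $\pi$, add weight $y^\pi$ to the partition $\varphi_i^{-1}(\pi)$. This partition has $|\pi|$ parts, and $K$ meets as many of them as $\varphi_i(K)$ meets in $\pi$. By Claim 3.7 the resulting vector is dual feasible for $G$. Its value is $M\,\mathrm{hyp}(H)$.

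Next take an optimal solution of $(\mathscr B)$ for $H$, rooted at $r$. In every copy, let subdivided arcs inherit their capacities, and put capacity $1$ on both directions of each link. This serves every terminal except the anchors, at a cost per copy of at most $\mathrm{bcr}(H)+4m\eta=\mathrm{bcr}(H)+\varepsilon/2$. To serve the anchors, add one arborescence rooted at $r$ that runs through the first copy and has the anchors as its leaves. It costs at most $(n+1)L$, independently of $M$. Taking $M\ge2(n+1)L/\varepsilon$ gives the bound on $\mathrm{bcr}(G)$. Starting instead from an optimal Steiner tree of $H$ gives the bound on $\mathrm{opt}(G)$. □

**Corollary 3.8.** *The supremum of $\mathrm{hyp}/\mathrm{bcr}$ is the same over the following three classes: the graphs $G^{(k)}$ for all $G$ and $k$; all preprocessed graphs; and all forest instances.*

*Proof.* Each class is contained in the next. Given a forest instance $H$, Theorem 3.5 and Lemma 3.2 produce a graph $G^{(k)}$ with ratio at least $\mathrm{hyp}(H)/(\mathrm{bcr}(H)+\varepsilon)$. □

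### 3.4 The Ratio 8/7

It remains to supply bad forest instances. We use the recursion on the set system $\{12,13,23\}$ behind the $8/7$ example of Feldmann et al. [7] (see also [13, Appendix A]), arranged so that the Steiner nodes form a tree.

Fix $\ell\ge1$. The terminals of $H_\ell$ are a root $r$ and the words in $\{1,2,3\}^\ell$. To *attach* a word $w$ to a Steiner node $v$ means the following.

- If $w$ has length $\ell$, join $v$ to the terminal $w$.
- Otherwise, for each of the three pairs $\{i,j\}\subset\{1,2,3\}$, create a new Steiner child of $v$ with *label* $\{wi,wj\}$, and attach both $wi$ and $wj$ to this child.

To build $H_\ell$, join $r$ to a Steiner node $v_0$ and attach the empty word to $v_0$. All edges cost $1$. Measuring depth from $v_0$, there are $3\cdot6^{j-1}$ Steiner nodes at depth $j$ for $1\le j\le\ell$. There are at most $2\cdot6^\ell$ edges.

**Lemma 3.9.** *We have $\mathrm{hyp}(H_\ell)=\mathrm{opt}(H_\ell)=2\cdot3^\ell$ and $\mathrm{bcr}(H_\ell)\le(7\cdot3^\ell+1)/4$.*

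*Proof.* Give capacity $2^{-j}$ to the arc entering each Steiner node of depth $j$ from above, and $2^{-\ell}$ to each arc entering a terminal other than $r$. Fix such a terminal $t$. The nodes whose labels contain a prefix of $t$ form, with $v_0$, a complete binary tree of depth $\ell$. Splitting a unit flow evenly down this tree delivers it to $t$. The cost is

$$1+\sum_{j=1}^\ell\frac{3^j}{2}+3^\ell=\frac{7\cdot3^\ell+1}{4}.$$

An integral solution can serve the three extensions of each word using two Steiner nodes. This uses $1+2(1+3+\dots+3^{\ell-1})=3^\ell$ Steiner nodes, and so $2\cdot3^\ell$ edges.

We finish by showing that $y^{\pi^0}=2$ is dual feasible. A full component $F$ with $q$ terminals and $s$ Steiner nodes has $q+s-1$ edges, so we need $s\ge q-1$. Let $p$ be the depth of the highest Steiner node of $F$. Let $n_j$ count the distinct length-$j$ prefixes of the terminals of $F$ other than $r$.

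For $j>p$, each of these prefixes occurs in the label of a depth-$j$ node of $F$. Group the prefixes by their first $j-1$ letters. Different groups need different nodes, and a group of size $g\le3$ needs at least $g-1$ nodes. So $F$ has at least $n_j-n_{j-1}$ nodes of depth $j$, and summing gives $s\ge1+n_\ell-n_p$. If $p\ge1$, then $n_p\le2$ and $q=n_\ell$. If $p=0$, then $n_p=1$ and $q\le n_\ell+1$. In both cases $s\ge q-1$. □

**Theorem 3.10.** *For every $\ell\ge1$ there is an instance $G$ such that, for all $k\ge129\cdot36^\ell$,*

$$\frac{\mathrm{hyp}(G^{(k)})}{\mathrm{bcr}(G^{(k)})}\ge\frac{8\cdot3^\ell}{7\cdot3^\ell+2}\qquad\text{and}\qquad\frac{\mathrm{opt}(G^{(k)})}{\mathrm{hyp}(G^{(k)})}\le1+\frac1{8\cdot3^\ell}.$$

*In particular, the worst ratio $\mathrm{hyp}/\mathrm{bcr}$ over graphs $G^{(k)}$ is at least $8/7-O(k^{-0.3})$.*

*Proof.* Apply Theorem 3.5 to $H_\ell$ with $\varepsilon=1/4$. Since $c(H_\ell)=m\le2\cdot6^\ell$, the pieces have at most $3m+32m^2\le129\cdot36^\ell$ leaves. Lemmas 3.2 and 3.9 give both inequalities. For the last statement, take $\ell$ as large as $k$ permits and note that $\log_{36}3>0.3$. □

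In the solution of $(\mathscr B)$ just constructed, every Steiner node has at least as much outgoing as incoming capacity. So the theorem remains true if these *flow-balance* inequalities (see [13]) are added to $(\mathscr B)$.

## 4 Applications of Chains

We now show that Example 3.3 is extremal in several respects. Throughout this section $G'$ is an arbitrary preprocessed graph. We use the dual uncrossing result of [9, Lemma 4.11 and the end of Section 4.2]: *$(\mathscr P^*)$ has an optimal solution whose support is a chain under refinement.*

### 4.1 Tokens and Labellings

Fix such a solution $y$, which we may take to be rational, and a rational $\alpha\ge1$. Scale so that all $y^\pi$, $c_e$ and $\alpha c_e$ are integers. List the partitions from coarse to fine as $\sigma_1,\dots,\sigma_h$, repeating each $\pi$ exactly $y^\pi$ times.

A *token* is a pair $(i,X)$ with $X\in\sigma_i$. The tokens form a rooted forest, in which the parent of $(i,X)$ is the token $(i-1,X')$ with $X\subseteq X'$. For a terminal $t$, the set $B_t=\{(i,X):t\in X\}$ is a root-to-leaf path of $h$ tokens. Exactly $\sum_i(|\sigma_i|-1)=\mathrm{hyp}(G')$ tokens lie outside $B_r$. Dual feasibility says that, for any connected subgraph $F$ containing a terminal set $J$,

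$$\Big|\bigcup_{t\in J}B_t\Big|\le h+c(F). \tag{1}$$

For a vector $p$ indexed by tokens, let $p^+$ be its positive part and $|p|$ the sum of its entries. We identify sets with their characteristic vectors.

**Definition 4.1.** *Root a piece at one of its Steiner nodes. An* $\alpha$-labelling *gives each vertex $v$ of the piece a vector $p_v\ge0$ with $|p_v|\le h$. We require that $p_t=B_t$ for each terminal $t$, and that $|(p_w-p_v)^+|\le\alpha c_{vw}$ whenever $v$ is the parent of $w$.*

The next lemma turns labellings into a simplex embedding of the kind introduced by Chakrabarty, Devanur and Vazirani [5].

**Lemma 4.2.** *If every piece with a Steiner node has an $\alpha$-labelling, then $\mathrm{hyp}(G')\le\alpha\,\mathrm{bcr}(G')$.*

*Proof.* In each such piece we choose vectors $z_v\ge p_v$ with $|z_v|=h$, from the top down. The choice at the root is arbitrary. For a child $w$ of $v$, the coordinatewise maximum $z'$ of $z_v$ and $p_w$ satisfies $h\le|z'|\le h+\alpha c_{vw}$. Choose $z_w$ with $p_w\le z_w\le z'$ and $|z_w|=h$. Then

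$$|(z_w-z_v)^+|=|(z_v-z_w)^+|\le\alpha c_{vw}. \tag{2}$$

Necessarily $z_t=B_t$ at terminals, so the choices in different pieces agree. Setting $z_t=B_t$ for every terminal, (1) gives (2) on edges between terminals as well.

Let $x$ be feasible for $(\mathscr B)$. For a token $\omega\notin B_r$, choose $t$ with $\omega\in B_t$ and a unit flow $f\le x$ from $r$ to $t$. Then

$$1=\sum_{(v,w)}f_{vw}\big(z_w(\omega)-z_v(\omega)\big)\le\sum_{(v,w)}x_{vw}\big(z_w(\omega)-z_v(\omega)\big)^+.$$

Summing over these tokens and using (2) gives $\mathrm{hyp}(G')\le\alpha\sum_ac_ax_a$. □

### 4.2 One Partition

The dual solution in Theorem 3.4 uses $\pi^0$ and one other partition. No counterexample can make do with $\pi^0$ alone, whatever the value of $k$.

**Theorem 4.3.** *If a preprocessed graph $G'$ has an optimal dual solution supported on $\pi^0$, then $\mathrm{bcr}(G')=\mathrm{hyp}(G')$.*

*Proof.* Use this solution as $y$, so that the sets $B_t$ are disjoint. We label each piece by sets, from the bottom up. For each child $w$ of $v$, delete any $\min\{c_{vw},|p_w|\}$ tokens from $p_w$, and let $p_v$ be the union of what remains. This union is disjoint because the leaves of a clone are distinct terminals.

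By induction, a nonempty $p_v$ has size $h|J|-c(F)$ for some subtree $F$ hanging from $v$ with terminal set $J$. By (1) this is at most $h$. So we have a $1$-labelling, and Lemma 4.2 applies. □

For example, suppose all terminals of $G$ are at the same distance $u$ from one another and $\mathrm{opt}(G)=u(|R|-1)$, as in Vicari's instances [11, 13]. Then $y^{\pi^0}=u$ is feasible, since a violating component could be completed to a cheaper Steiner tree. It is therefore optimal for every $G^{(k)}$, and the gap vanishes. By the proof of Lemma 3.9, the gap also vanishes on $H_\ell^{(k)}$ for $k\ge|R|$. Thus $H_\ell$ itself would not have served in Theorem 3.10.

### 4.3 At Most Six Leaves

Consider a piece with a Steiner node. For a leaf $t$, let $c_t$ be the cost of its edge, and obtain $A_t$ from $B_t$ by deleting the $\min\{h,\alpha c_t\}$ deepest tokens. Any label containing $A_t$ satisfies Definition 4.1 on this edge. Note that $A_t$ is closed under taking ancestors.

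**Lemma 4.4.** *Let $F$ be a subtree consisting of Steiner nodes of the piece, and let $J$ be a set of leaves adjacent to $F$. Then $|\bigcup_{t\in J}A_t|\le h+c(F)$.*

*Proof.* We may assume that the sets $A_t$ are nonempty and that none contains another. Their deepest tokens are then pairwise incomparable. The set $B_t\setminus A_t$ consists of $\alpha c_t$ proper descendants of the deepest token of $A_t$. So these sets are disjoint from each other and from $\bigcup A_t$. Hence $|\bigcup A_t|\le|\bigcup B_t|-\sum c_t$. Now apply (1) to $F$ together with the edges to $J$. □

The next lemma handles pieces of the kind covered by [7]. We need it in a form that applies to one piece at a time. The proof uses Belady's eviction rule for paging [2].

**Lemma 4.5.** *A piece whose Steiner nodes form a path has a $1$-labelling.*

*Proof.* Take $\alpha=1$. Let the path be $v_1,\dots,v_n$, rooted at $v_n$, and let $e_i$ be the cost of $v_iv_{i+1}$. Let $Q_i$ be the union of the sets $A_t$ over the leaves adjacent to $v_i$. Label $v_1$ by $P_1=Q_1$.

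In step $i$, we obtain the label $P_{i+1}$ of $v_{i+1}$ by deleting $\min\{e_i,|P_i|\}$ tokens from $P_i$ and then adding $Q_{i+1}$. We delete the tokens whose next occurrence in $Q_{i+1},\dots,Q_n$ is latest, starting with those that never occur again. It remains to show that $|P_m|\le h$ for each $m$.

Fix $m$. Call a token *spent* at step $i<m$ if it lies in none of $Q_{i+1},\dots,Q_m$. Spent tokens are deleted before all others. Let $j<m$ be the last step that deletes fewer than $e_j$ spent tokens, with $j=0$ if there is none.

No spent token survives step $j$, so $P_{j+1},\dots,P_m$ all lie in $U=Q_{j+1}\cup\dots\cup Q_m$. Each step $i$ with $j<i<m$ deletes $e_i$ tokens of $U$ that do not return by $P_m$. Hence $|P_m|\le|U|-\sum_{j<i<m}e_i$, which is at most $h$ by Lemma 4.4. □

**Lemma 4.6.** *A snowflake $T$ has a $\frac{16}{15}$-labelling.*

*Proof.* Take $\alpha=16/15$. Root $T$ at its centre $v$, with children $u_1,u_2,u_3$. Label $u_i$ by the union $P_i$ of the sets $A_t$ of its two leaves. Lemma 4.4 gives $|P_i|\le h$.

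Put $d_i=\alpha c_{vu_i}$. For $v$ we need a vector $0\le p\le1$ with $p(P_i)\ge|P_i|-d_i$ for all $i$, and with $|p|\le h$. Let $I_\omega=\{i:\omega\in P_i\}$. By LP duality, the least $|p|$ subject to the other conditions is the maximum over $\lambda\in\mathbf R^3_+$ of

$$g(\lambda)=\sum_\omega\min\{1,\lambda(I_\omega)\}-\sum_id_i\lambda_i .$$

The maximum is attained in $[0,1]^3$, at a point determined by three independent equations of the form $\lambda_i=0$ or $\lambda(I)=1$. A nonsingular $3\times3$ zero-one matrix has determinant $\pm1$ unless its rows are the three pairs. So this point is integral or equals $\lambda^*=(\frac12,\frac12,\frac12)$. At an integral point with support $I$, Lemma 4.4 gives

$$g=\Big|\bigcup_{i\in I}P_i\Big|-\sum_{i\in I}d_i\le h.$$

We must show that $g(\lambda^*)\le h$.

*Case 1: some pair $I$ is not equal to any $I_\omega$.* Comparing token by token, $g(\lambda^*)$ is the average of the values of $g$ at $I$ and at its complement. So it is at most $h$.

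*Case 2: for each $i$ there is a token $\omega_i$ with $I_{\omega_i}=\{1,2,3\}\setminus\{i\}$.* The sets $P_i$ are closed under ancestors, so these three tokens are pairwise incomparable. Say that a leaf $t$ has *type* $j$ if $\omega_j\in A_t$. A leaf has at most one type, so the two leaves at $u_i$ have the two types other than $i$. In particular $|A_t|=h-\alpha c_t$ for all six leaves.

Let $\gamma_{ij}$ count the common ancestors of $\omega_i$ and $\omega_j$. Leaves $s,t$ of types $i\ne j$ satisfy $|A_s\cap A_t|=|B_s\cap B_t|=\gamma_{ij}$. Since the tokens form a forest, we may renumber so that $\gamma_{12}\ge\gamma_{13}=\gamma_{23}=:\gamma$. Put $W=2h-\gamma-\gamma_{12}$. The common ancestors of $\omega_1,\omega_2$ lie in all three sets $P_i$, so

$$
\begin{aligned}
g(\lambda^*)&=\tfrac12\Big(\sum_i|P_i|-|P_1\cap P_2\cap P_3|-\sum_id_i\Big)\\
&\le\tfrac12\big(6h-2\gamma-2\gamma_{12}-\alpha c(T)\big)=h+W-\tfrac8{15}c(T).
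\end{aligned}\tag{3}
$$

Write $c(T)=c_{\rm out}+c_{\rm in}$, where $c_{\rm out}$ is the cost of the six leaf edges. Applying (1) to the two leaves at each $u_i$ and summing gives

$$c_{\rm out}\ge3h-2\gamma-\gamma_{12}\ge\tfrac32W. \tag{4}$$

For three leaves of different types, the union of the sets $B_t$ has size $h+W$. By (1), the subtree joining them costs at least $W$. Consider the six subtrees that join the two leaves at some $u_i$ to a leaf of type $i$. Together they use each leaf edge three times and each edge at $v$ four times, so

$$3c_{\rm out}+4c_{\rm in}\ge6W. \tag{5}$$

Adding (4) and (5) gives $c(T)\ge\frac{15}8W$. By (3), $g(\lambda^*)\le h$. □

**Theorem 4.7.** *The supremum of $\mathrm{hyp}/\mathrm{bcr}$ over all $6$-preprocessed graphs, obtained from inputs that need not be metric, is exactly $16/15$. Over the graphs $G^{(6)}$ it lies between $34/33$ and $16/15$.*

*Proof.* Suppose the Steiner nodes of a clone do not form a path. Then one of them has three Steiner neighbours. All Steiner nodes have degree at least three, so each of these three branches has at least two leaves. A clone of this kind with at most six leaves is therefore a snowflake. Lemmas 4.2, 4.5 and 4.6 now give the upper bound. (For $k\le5$ there are no snowflakes, and we recover the equality implied by [7].)

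For the lower bound, preprocess $G_d$ without taking the metric closure, using the leaf sets of all its full components. Each piece of $G_d$ is the only full component with its leaf set, so the result contains a copy of $G_d$ and has the same values $\mathrm{smt}(K)$. By Theorem 3.4 its ratio is at least $(16+6d)/(15+6d)$, which tends to $16/15$ as $d\to0$. The bound $34/33$ is part of Theorem 3.4. □

## 5 Future Work

We have not determined the common supremum in Corollary 3.8. It is at least $8/7$ by Theorem 3.10 and at most $12/7$ by [11]. Is it exactly $8/7$? Any upper bound below $6/5$ would show that preprocessing narrows the worst-case gap between the two relaxations. By Lemma 4.2, such a bound could be proved one tree at a time.

The exact ratio for the graphs $G^{(6)}$ is also open. Anchoring adds leaves to the components, so it cannot remove the cost of the links in Example 3.3 while keeping $k=6$.
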